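\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\ce}[1]{\lceil #1\rceil}

\title{Monotone Bivariate Bonferroni-type Inequalities\\ of Optimal Worst-case Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $(S,T)$ take values in $\{0,\dots,m\}\times\{0,\dots,n\}$. For all thresholds $1\le s\le m$, $1\le t\le n$, we construct linear upper and lower bounds for $P(S\ge s,T\ge t)$ from the binomial moments $S_{i,j}$ with $1\le i\le k$, $1\le j\le l$, $i+j\le w$. Both bounds improve monotonically as moments are added. The distance between them is within a (large) absolute constant factor of the least worst-case distance attainable by any bounds, linear or not, which use these moments. Its order is given by explicit Krawtchouk tail sums, uniformly in all seven parameters. The proof rests on a uniformly bounded polynomial basis on $\{0,\dots,m\}$.

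\medskip
\noindent\emph{Keywords:} bivariate binomial moments, Bonferroni-type inequalities, approximate inclusion--exclusion, Krawtchouk polynomials
\end{abstract}

\section{Introduction}

Ding and Seneta (2015) bound the joint tail of a pair $(S,T)$ on $\{0,\dots,m\}\times\{0,\dots,n\}$ by means of its binomial moments
\[
S_{i,j}=E\binom Si\binom Tj .
\]
When $S$ and $T$ count the events occurring in two families $A_1,\dots,A_m$ and $B_1,\dots,B_n$, these moments are the bivariate Bonferroni sums. Their Theorem 4 states, when the denominators are non-zero, that
\begin{equation}\label{DS}
1-\frac{\overline S_{k,l}}{\binom{m-s+1}k\binom{n-t+1}l}
\le P(S\ge s,T\ge t)\le
\frac{\binom mk\binom nl-\overline S_{k,l}}
{\big(\binom mk-\binom{m-s}k\big)\big(\binom nl-\binom{n-t}l\big)},
\end{equation}
where $\binom mk\binom nl-\overline S_{k,l}=E\big\{\binom mk-\binom{m-S}k\big\}\big\{\binom nl-\binom{n-T}l\big\}$ is linear in the $S_{i,j}$ with $1\le i\le k$, $1\le j\le l$. At $s=t=1$ these are bivariate Fr\'echet and Gumbel inequalities, and in that case they are shown to be monotone in $(k,l)$. A monotone upper bound of Chung type is given for general $(s,t)$.

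Here we obtain two-sided bounds from the same moments which are monotone at every $(s,t)$, and whose width has the best possible worst-case order. We treat the index sets
\begin{equation}\label{D}
D(k,l,w)=\{(i,j):1\le i\le k,\ 1\le j\le l,\ i+j\le w\}.
\end{equation}
Throughout, $1\le s,k\le m$, $1\le t,l\le n$ and $2\le w\le m+n$. The choice $w=m+n$ gives the \emph{rectangle} used in (\ref{DS}). The choice $k=m$, $l=n$ gives the \emph{triangle} of moments of total order at most $w$.

Let $G_{k,l,w}$ be the largest difference in $P(S\ge s,T\ge t)$ between two distributions which share the moments indexed by (\ref{D}), and also the marginal moments $S_{i,0}$, $i\le k$, and $S_{0,j}$, $j\le l$. Any upper and lower bounds based on these moments are at least $G_{k,l,w}$ apart for some distribution.

To describe its size, define the Krawtchouk polynomials $K_i^N$ and their normalized versions by
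\begin{equation}\label{kraw}
\sum_iK_i^N(x)z^i=(1-z)^x(1+z)^{N-x},\qquad
\varphi_i^N(x)=\bigg\{\frac{\binom Nx}{2^N\binom Ni}\bigg\}^{1/2}K_i^N(x),
\end{equation}
for $0\le i,x\le N$. Let $Z$ and $Z'$ be independent, with
\[
P(Z=m-1-2i)=\varphi_i^{m-1}(s-1)^2,\qquad P(Z'=n-1-2j)=\varphi_j^{n-1}(t-1)^2 .
\]
For a random variable $V$ write $\kappa_V(k)=\{P(V\ge k)P(V\ge k-1)\}^{1/2}$, and put
\begin{equation}\label{K}
\mathcal K_{k,l,w}=\kappa_Z(k)+\kappa_{Z'}(l)+\kappa_{Z+Z'}(w-1).
\end{equation}
Our main result (Theorems 4 and 5) gives, for $D=D(k,l,w)$, an explicit linear combination $M_D$ of the moments and an explicit number $R_D$ such that
\[
M_D-R_D\le P(S\ge s,T\ge t)\le M_D+R_D,
\]
\[
\tfrac14\,\mathcal K_{k,l,w}\le G_{k,l,w}\le 2R_D\le C\,\mathcal K_{k,l,w},
\]
with $C$ an absolute constant. The value of $C$ supplied by the proof is very large, but it plays no part in computing the bounds.

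Bivariate bounds for $k=l=2$ were given by Galambos and Xu (1993) and Chen and Seneta (1995). For given numerical values of the moments, optimal bounds can be found by linear programming; see Chen (1998) and M\'adi-Nagy and Pr\'ekopa (2004).

The accuracy attainable from many moments has been studied for one family of events as \emph{approximate inclusion--exclusion}, by Linial and Nisan (1990), Kahn, Linial and Samorodnitsky (1996) and Sherstov (2008). Building on Paturi (1992) and Buhrman et al.\ (1999), de Wolf (2008) showed that the number of moments needed to determine $P(S\ge s)$ within $\varepsilon\in[2^{-m},1/3]$ is of order
\begin{equation}\label{dW}
\sqrt{s(m+1-s)}+\sqrt{m\log(1/\varepsilon)} .
\end{equation}
This leaves an unspecified constant in the \emph{exponent} of the error. Least-squares approximation by orthogonal polynomials locates the univariate error only within a factor $\sqrt{m+1}$; see Williamson (2021) for such methods in a related problem.

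The closest work to ours is that of Bogdanov, Mande, Thaler and Williamson (2019). They bound the error for a single union from below by a binomial tail, using a dual polynomial of the form ``parity times a square''. Our lower bound for $G_{k,l,w}$ is an adaptation of their construction. Our main contribution is the matching upper bound. As far as we know, the order of the error for all thresholds is new even for one family (Corollary 1).

Section 2 constructs the polynomial basis, and Section 3 expands a threshold function in it. Section 4 follows Ding and Seneta in multiplying two univariate expressions before taking expectation. The Krawtchouk identities which we use are listed in Section 5.

\section{A Bounded Polynomial Basis}

\subsection{The Basic Identity}

For $0\le d\le 2m$ and $0\le\mu,x\le m$ put
\[
\Phi_d(x)=\varphi^m_{\fl{d/2}}(x)\,\varphi^m_{\ce{d/2}}(x),\qquad
\omega_\mu(x)=(-1)^x\Phi_{m-\mu}(x).
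\]
We shall find the basis dual to $\omega_0,\dots,\omega_m$. For differential equations it is classical that squares of eigenfunctions are biorthogonal to derivatives of products of two solutions. This is used in inverse spectral theory (P\"oschel and Trubowitz, 1987), and it yields the ``pattern functions'' of quantum tomography (Leonhardt et al., 1996). Theorem 1 is a discrete form of that idea.

Fix $x$, and put $\lambda=m-2x$, $a_j=\sqrt{j(m+1-j)}$ and $q_j=4a_j^2-\lambda^2$. Call a real sequence $y_0,\dots,y_m$ a \emph{solution} if
\[
a_{j+1}y_{j+1}+a_jy_{j-1}=\lambda y_j,\qquad 1\le j\le m-1 .
\]
For a solution, the two definitions
\begin{equation}\label{dot}
\dot y_j=\lambda y_j-2a_jy_{j-1}\quad(j\ge1),\qquad
\dot y_j=2a_{j+1}y_{j+1}-\lambda y_j\quad(j\le m-1)
\end{equation}
agree where both apply. For $1\le j\le m$ they give
\begin{equation}\label{transfer}
\begin{pmatrix}y_j\\ \dot y_j\end{pmatrix}
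=\frac1{2a_j}\begin{pmatrix}\lambda&1\\-q_j&\lambda\end{pmatrix}
\begin{pmatrix}y_{j-1}\\ \dot y_{j-1}\end{pmatrix},
\end{equation}
a map of determinant 1.

Since $a_{m+1-j}=a_j$, the reflection $j\mapsto m-j$ acts on solutions. They are spanned by one even and one odd solution, obtained by prescribing symmetric or antisymmetric data at the centre. By Identities 2 and 3, $\varphi_j=\varphi_j^m(x)$ is a solution of parity $(-1)^x$, and
\begin{equation}\label{bc}
\dot\varphi_0=\lambda\varphi_0,\qquad \dot\varphi_m=-\lambda\varphi_m,\qquad \varphi_m\ne0 .
\end{equation}
Let $\chi$ be the solution of the opposite parity with
\begin{equation}\label{wr}
\varphi_j\dot\chi_j-\chi_j\dot\varphi_j=2 .
\end{equation}
The left side does not depend on $j$, by (\ref{transfer}). Put
\[
u_j=\tfrac12(\varphi_j\dot\chi_j+\chi_j\dot\varphi_j)\quad(0\le j\le m),\qquad
v_j=a_j(\varphi_j\chi_j-\varphi_{j-1}\chi_{j-1})\quad(1\le j\le m).
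\]
Passing from $y$ to $\dot y$ reverses parity, so
\begin{equation}\label{sym}
u_{m-j}=u_j,\qquad v_{m+1-j}=v_j .
\end{equation}
Finally write $F_{2j}(x)=u_j$, $F_{2j-1}(x)=v_j$, and
\[
\tau_0(x)=(-1)^xF_m(x),\qquad \tau_\mu(x)=2(-1)^xF_{m-\mu}(x)\quad(1\le\mu\le m).
\]

\begin{theorem}
On $\{0,\dots,m\}$ the function $\tau_\mu$ is a polynomial of degree at most $\mu$, and
\begin{equation}\label{dual}
\sum_{\mu=0}^m\tau_\mu(x)\,\omega_\mu(x')=\delta_{x,x'},\qquad 0\le x,x'\le m .
\end{equation}
\end{theorem}

\begin{proof}
Put $e_j=\varphi_j^m(x')$, $\lambda'=m-2x'$ and $\zeta_j=a_{j+1}e_{j+1}-a_je_{j-1}$, noting that $a_0=a_{m+1}=0$. By (\ref{sym}) and Identity 2, both $F_d$ and $\Phi_d$ are unchanged by $d\mapsto2m-d$. Hence the left side of (\ref{dual}) is $(-1)^{x+x'}$ times
\begin{equation}\label{sum}
\sum_{j=0}^mu_je_j^2+\sum_{j=1}^mv_je_{j-1}e_j
=\sum_{j=0}^m\big(u_je_j^2-\varphi_j\chi_je_j\zeta_j\big).
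\end{equation}
If $x'=x$, then $e=\varphi$ and $\zeta=\dot\varphi$, and by (\ref{wr}) this sum is $\sum\varphi_j^2=1$.

If $x'\ne x$, define for any solution $y$
\[
W_j^\pm(y)=y_j\zeta_j-e_j\dot y_j\pm(\lambda'-\lambda)y_je_j .
\]
By (\ref{dot}) and Identity 3,
\[
W_j^+(y)=2a_{j+1}(y_je_{j+1}-y_{j+1}e_j)=W_{j+1}^-(y),\qquad 0\le j<m,
\]
while (\ref{bc}) gives $W_0^-(\varphi)=W_m^+(\varphi)=0$. The quantities
\[
W_j^-(\varphi)W_j^-(\chi)-W_j^+(\varphi)W_j^+(\chi)
=4(\lambda'-\lambda)\big(u_je_j^2-\varphi_j\chi_je_j\zeta_j\big)
\]
therefore sum to zero. So (\ref{sum}) vanishes, and (\ref{dual}) is proved.

The matrices in (\ref{dual}) are square. Hence the $\omega_\nu$ are linearly independent, and $\tau_\mu$ is orthogonal to $\omega_\nu$ for $\nu\ne\mu$. Now $\omega_\nu(x)$ is $(-1)^x\binom mx$ times a polynomial of degree $m-\nu$, so it is orthogonal to all polynomials of degree less than $\nu$. By counting dimensions, the orthogonal complement of $\omega_{\mu+1},\dots,\omega_m$ is exactly the space of polynomials of degree at most $\mu$. It contains $\tau_\mu$.
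\end{proof}

\subsection{The Uniform Bound}

The next theorem allows the $\tau_\mu$ to play on $\{0,\dots,m\}$ the part which Chebyshev polynomials play on an interval. Its proof uses discrete forms of two classical devices, the adiabatic invariant and Sonin's monotone energy.

\begin{theorem}
For all $m\ge1$ and all integers $0\le\mu,x\le m$, we have $|\tau_\mu(x)|\le80$.
\end{theorem}

\begin{proof}
By (\ref{sym}) it suffices to show that $|u_j|,|v_j|\le40$ for $j\ge j_0=\ce{m/2}$. Multiplying solutions by $(-1)^j$ changes $\lambda$ to $-\lambda$ and preserves $|u_j|$ and $|v_j|$, so we may assume $\lambda\ge0$.

For $j\ge j_0$ the sequence $q_j=(m+1)^2-\lambda^2-(2j-m-1)^2$ is concave and non-increasing, and $q_{j_0}\ge2m>0$. Let $j_2\le m$ be the last index with $q_{j_2}>0$. For $j_0\le j\le j_2$ define $\theta_j\in(0,\pi/2]$ by
\[
\cos\theta_j=\frac{\lambda}{2a_j},\qquad \sin\theta_j=\frac{\sqrt{q_j}}{2a_j},
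\]
and for $j_0\le j<j_2$ put
\[
\eta_j=\frac14\log\frac{q_j}{q_{j+1}},\qquad
\epsilon_j=\frac{\tanh\eta_j}{\sin\theta_{j+1}} .
\]
The $\theta_j$ are non-increasing. By concavity the $\eta_j\ge0$ are non-decreasing, and hence so are the $\epsilon_j$. Let $j_1$ be the first index with $\epsilon_{j_1}>1/4$, or $j_1=j_2$ if there is none.

For a solution $y$ and $j_0\le j\le j_2$ put
\[
z_j=q_j^{-1/4}\dot y_j+\ii\,q_j^{1/4}y_j,\qquad
\mathcal E_j=\sqrt{q_j}\,|z_j|^2=\dot y_j^2+q_jy_j^2=\dot y_{j-1}^2+q_jy_{j-1}^2 ,
\]
the last equality coming from (\ref{transfer}). Steps 1 and 2 will show that, if $|z_{j_0}|=1$, then
\begin{equation}\label{prod}
\max(|y_{j-1}|,|y_j|)\cdot\max(|\dot y_{j-1}|,|\dot y_j|)\le20,\qquad j_0\le j\le j_2 .
\end{equation}

\emph{Step 1: $j_0\le j\le j_1$.} For $j<j_2$, (\ref{transfer}) reads $z_{j+1}=L_jz_j$, where
\[
L_jz=e^{\ii\theta_{j+1}}(z\cosh\eta_j+\bar z\sinh\eta_j).
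\]
This real-linear map has determinant 1, so it preserves the quadratic form $\det(z,L_jz)=\operatorname{Im}(\bar zL_jz)$. Dividing by $\cosh\eta_j\sin\theta_{j+1}$, we obtain $Q_j(z_{j+1})=Q_j(z_j)$, where
\[
Q_j(z)=|z|^2+\epsilon_j\operatorname{Im}\big(e^{\ii\theta_{j+1}}\bar z^2\big).
\]
For $j<j_1$ we have $\frac34|z|^2\le Q_j(z)\le\frac54|z|^2$. Thus for $j_0<j<j_1$,
\[
Q_j(z)\le\Big\{1+\tfrac43\big(\epsilon_j-\epsilon_{j-1}+\tfrac14(\theta_j-\theta_{j+1})\big)\Big\}Q_{j-1}(z).
\]
The increments of $\epsilon_j$ sum to at most $1/4$, and the decrements of $\theta_j$ to at most $\pi/2$. Therefore
\begin{equation}\label{adiab}
|z_j|^2\le\tfrac43\cdot\tfrac54\,e^{1/3+\pi/6}<4,\qquad j_0\le j\le j_1 .
\end{equation}
The left side of (\ref{prod}) is at most $\sqrt{\mathcal E_j/q_j}\sqrt{\mathcal E_j}=|z_j|^2$, so (\ref{prod}) holds in this range.

\emph{Step 2: $j_1<j\le j_2$.} Suppose that $p=j_2-j_1\ge1$, and put $b=(q_{j_1}/q_{j_1+1})^{1/2}>1$. Concavity gives $0<q_{j_2}\le q_{j_1}-p(q_{j_1}-q_{j_1+1})$, so that $p<b^2/(b^2-1)$. Since $\epsilon_{j_1}>1/4$,
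\[
\sin\theta_{j_1}\le b\sin\theta_{j_1+1}\le4b\tanh\eta_{j_1}=\frac{4b(b-1)}{b+1}.
\]
It follows that $p\sin\theta_{j_1}\le2$. Indeed, $p<2$ if $b^2\ge2$, and otherwise $p\sin\theta_{j_1}\le4b^3/(b+1)^2<2$.

Next, for $j_1<j\le j_2$,
\[
\frac{a_j^2}{a_{j_1}^2}\ge\frac{m+1-j}{m+1-j_1}\ge\frac{j_2+1-j}{p+1}.
\]
As $\sqrt{p+1}\sum_{i=1}^pi^{-1/2}\le\sqrt{p+1}\,(2\sqrt p-1)\le2p$, we get
\begin{equation}\label{short}
\sum_{j=j_1+1}^{j_2}\frac{\sqrt{q_{j_1}}}{2a_j}\le2p\sin\theta_{j_1}\le4 .
\end{equation}
Now $\mathcal E_j-\mathcal E_{j-1}=(q_j-q_{j-1})y_{j-1}^2\le0$, so $|\dot y_j|\le\mathcal E_{j_1}^{1/2}$ for $j_1\le j\le j_2$. By (\ref{transfer}), $|y_j|\le|y_{j-1}|+\mathcal E_{j_1}^{1/2}/(2a_j)$ for $j_1<j\le j_2$. Hence (\ref{short}) gives $|y_j|\le5(\mathcal E_{j_1}/q_{j_1})^{1/2}$ for $j_1\le j\le j_2$. The left side of (\ref{prod}) is thus at most $5|z_{j_1}|^2$, and (\ref{adiab}) completes the proof of (\ref{prod}).

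\emph{Step 3: the bound for $j_0\le j\le j_2$.} At $j=j_0$ we have $\dot\varphi_j\dot\chi_j+q_j\varphi_j\chi_j=0$. For even $m$ this is because the even solution has $\dot y_{j_0}=0$ and the odd one has $y_{j_0}=0$. For odd $m$ it is because they have $\dot y_{j_0}=(\lambda\mp2a_{j_0})y_{j_0}$.

So the values of $z_{j_0}$ for $\varphi$ and for $\chi$ are perpendicular, and by (\ref{wr}) their moduli have product 2. For a suitable $c>0$, both of the solutions $y^\pm=(c\varphi\pm\chi/c)/2$ then have $|z_{j_0}|=1$. Now $u_j$ and $v_j$ are the differences between the values at $y^+$ and at $y^-$ of
\[
y_j\dot y_j\qquad\text{and}\qquad
a_j(y_j^2-y_{j-1}^2)=\tfrac12(y_j\dot y_{j-1}+y_{j-1}\dot y_j)
\]
respectively. By (\ref{prod}), $|u_j|,|v_j|\le40$.

\emph{Step 4: $j_2<j\le m$.} Here $q_j\le0$ and $\lambda\ge2a_j>0$. Inverting (\ref{transfer}),
\[
2a_jy_{j-1}=\lambda y_j-\dot y_j,\qquad 2a_j\dot y_{j-1}=\lambda\dot y_j+q_jy_j .
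\]
So if $y_j\dot y_j<0$, then on passing from $j$ to $j-1$ both $y$ and $\dot y$ keep their signs and do not decrease in modulus. In particular, (\ref{bc}) gives $\varphi_j\dot\varphi_j<0$ throughout this range.

By (\ref{wr}), $u_j^2=1+\varphi_j\dot\varphi_j\chi_j\dot\chi_j$. If $\chi_j\dot\chi_j\ge0$, then $|u_j|\le1$. Otherwise $\varphi_j\dot\chi_j$ and $\chi_j\dot\varphi_j$ have the same sign, and the preceding observation gives $|u_j|\le|u_{j-1}|$. By induction, $|u_j|\le40$. Finally, (\ref{dot}) gives $\lambda v_j=a_j(u_j+u_{j-1})$, so $|v_j|\le40$.
\end{proof}

\section{Expansion of a Threshold Function}

Let $f(x)$ be the indicator of $\{x\ge s\}$, and put $c_\mu=\sum_{x\ge s}\omega_\mu(x)$. By Theorem 1, $f=\sum_\mu c_\mu\tau_\mu$. Since $f(0)=0$,
\[
f(x)=\sum_{\mu=1}^mc_\mu\{\tau_\mu(x)-\tau_\mu(0)\}.
\]
We collect the terms of low degree into one block. Put
\[
\sigma^2=(s-1)(m+1-s)+s(m-s),
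\]
and let $\mu_0$ be the least positive integer with $\mu_0\ge\sigma/2$ and $\mu_0\equiv m\pmod2$. Then $\mu_0\le m$. Define
\begin{equation}\label{fmu}
f_\mu=c_\mu\{\tau_\mu-\tau_\mu(0)\}\quad(\mu>\mu_0),\qquad
f_{\mu_0}=\sum_{\mu=1}^{\mu_0}c_\mu\{\tau_\mu-\tau_\mu(0)\},
\end{equation}
and $f_\mu=0$ for $\mu<\mu_0$. Thus $f=f_1+\dots+f_m$, where $f_\mu$ has degree at most $\mu$ and vanishes at 0.

Write $\|\cdot\|$ for the maximum modulus on $\{0,\dots,m\}$. Put $I=(m-1-Z)/2$ and
\[
\rho_r=P(I\le r)=\sum_{i\le r}\varphi_i^{m-1}(s-1)^2 .
\]

\begin{theorem}
There are numbers $\xi_0,\xi_1,\ldots\ge0$ such that, with $C_1=4\cdot10^5$,
\[
\|f_{m-d}\|\le\xi_{\fl{d/2}}\,\xi_{\ce{d/2}}\quad(0\le d<m),\qquad
\sum_{i\le r}\xi_i^2\le C_1\rho_r\quad(r\ge0).
\]
\end{theorem}

\begin{proof}
Put $r_0=(m-\mu_0)/2$. We first show that
\begin{equation}\label{PZ}
\rho_{r_0}\ge3/32 .
\end{equation}
Let $J$ be the symmetric tridiagonal matrix, indexed by $0,\dots,m-1$, with zero diagonal and $J_{j-1,j}=\tilde a_j=\sqrt{j(m-j)}$. Set $\tilde a_j=0$ unless $1\le j\le m-1$. By Identities 1 and 3,
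\begin{equation}\label{mom}
EZ^p=(J^p)_{s-1,s-1},\qquad p=0,1,\ldots
\end{equation}
Hence $EZ^2=\tilde a_{s-1}^2+\tilde a_s^2=\sigma^2$. By concavity $\tilde a_{j\pm1}^2\le2\tilde a_j^2$ whenever $\tilde a_j>0$, so
\[
EZ^4=\sigma^4+\tilde a_{s-1}^2\tilde a_{s-2}^2+\tilde a_s^2\tilde a_{s+1}^2\le3\sigma^4 .
\]
As $Z$ is symmetric by Identity 2, the Paley--Zygmund inequality gives $P(Z\ge\sigma/2)\ge3/32$. Since $Z+1\equiv m\pmod2$, the event $Z\ge\sigma/2$ implies $Z+1\ge\mu_0$, that is, $I\le r_0$. This proves (\ref{PZ}).

Next we find numbers $b_i\ge0$ such that
\begin{equation}\label{b}
|c_{m-d}|\le b_{\fl{d/2}}\,b_{\ce{d/2}}\quad(0\le d<2r_0),\qquad
\sum_{i\le r}b_i^2\le100\rho_r\quad(r\le r_0).
\end{equation}
For $\mu\ge1$ we have $\sum_x\omega_\mu(x)=0$. By Identity 2, therefore, $|c_\mu|$, $\sigma$ and $\rho_r$ are unchanged when $s$ is replaced by $m+1-s$. So assume $s\le(m+1)/2$. Then
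\begin{equation}\label{sig}
a_{s-1}^2\le(s-1)m\le\sigma^2\le4\mu_0^2 .
\end{equation}
Put $\beta_i=|\varphi_i^m(s-1)|$ and $\gamma_i=|\varphi_i^m(s-2)|$, with $\gamma_i=0$ if $s=1$, and take $b_i=\beta_i+\gamma_i$. Let $\mu=m-d>\mu_0$, $i=\fl{d/2}$ and $i'=\ce{d/2}$. From
\[
-c_\mu=\omega_\mu(s-1)+\sum_{x<s-1}\omega_\mu(x),
\]
together with Identity 5 and (\ref{sig}), we obtain
\[
|c_\mu|\le\beta_i\beta_{i'}+\frac{a_{s-1}}{2\mu}(\beta_i\gamma_{i'}+\gamma_i\beta_{i'})\le b_ib_{i'} .
\]

For the second part of (\ref{b}), fix $r\le r_0$ and write $|y|_r=(\sum_{i\le r}y_i^2)^{1/2}$. The first relation of Identity 4 and the Cauchy--Schwarz inequality give
\begin{equation}\label{up}
|\varphi^m(x)|_r\le\sqrt2\,|\varphi^{m-1}(x)|_r,\qquad 0\le x\le(m-1)/2 .
\end{equation}
Thus $|\beta|_r\le\sqrt{2\rho_r}$. If $s\ge2$, the second relation and the triangle inequality give
\[
\sqrt{2(s-1)}\,|\beta|_r\ge(\sqrt{m-r}-\sqrt r)\,|\varphi^{m-1}(s-2)|_r
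\ge\frac{\mu_0}{\sqrt{2m}}\,|\varphi^{m-1}(s-2)|_r .
\]
By (\ref{sig}) and (\ref{up}), $|\gamma|_r\le4\sqrt2\,|\beta|_r\le8\sqrt{\rho_r}$. Hence $|b|_r\le10\sqrt{\rho_r}$, and (\ref{b}) is proved.

By Theorem 2, $\|f_\mu\|\le160|c_\mu|$ for $\mu>\mu_0$. By (\ref{b}) and Cauchy--Schwarz, $\sum_{\mu>\mu_0}|c_\mu|\le200$. Since $f_{\mu_0}=f-\sum_{\mu>\mu_0}f_\mu$, we have $\|f_{\mu_0}\|\le32001<180^2$.

Now take $\xi_i=13b_i$ for $i<r_0$, $\xi_{r_0}=180$, and $\xi_i=0$ for $i>r_0$. As $13b_{r_0}\le130$, the first assertion holds. The second follows from (\ref{PZ}) and (\ref{b}), because $16900+180^2\cdot32/3<C_1$.
\end{proof}

\section{The Bivariate Inequalities}

\subsection{The Bounds and their Monotonicity}

Let $g_1,\dots,g_n$ be the polynomials (\ref{fmu}) formed with $(n,t)$ in place of $(m,s)$, their norms being taken on $\{0,\dots,n\}$. Call $D\subseteq\{1,\dots,m\}\times\{1,\dots,n\}$ a \emph{lower set} if, along with $(\mu,\nu)$, it contains every $(i,j)$ with $1\le i\le\mu$, $1\le j\le\nu$. The sets (\ref{D}) are lower sets. Define
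\[
M_D=\sum_{(\mu,\nu)\in D}Ef_\mu(S)g_\nu(T),\qquad
R_D=\sum_{(\mu,\nu)\notin D}\|f_\mu\|\,\|g_\nu\| .
\]
The number $R_D$ does not depend on the distribution of $(S,T)$. With $\Delta$ the forward difference, Newton's formula gives
\[
Ef_\mu(S)g_\nu(T)=\sum_{i=1}^\mu\sum_{j=1}^\nu\Delta^if_\mu(0)\,\Delta^jg_\nu(0)\,S_{i,j},
\]
so $M_D$ is a linear combination of the $S_{i,j}$ with $(i,j)\in D$.

\begin{theorem}
For all $1\le s\le m$, $1\le t\le n$, every lower set $D$ and every distribution of $(S,T)$,
\begin{equation}\label{main}
M_D-R_D\le P(S\ge s,T\ge t)\le M_D+R_D .
\end{equation}
As $D$ increases, the lower bound is non-decreasing and the upper bound is non-increasing. Both are equalities when $D$ contains all $mn$ indices.
\end{theorem}

\begin{proof}
If $D\subseteq D'$, then
\[
|M_{D'}-M_D|\le\sum_{(\mu,\nu)\in D'\setminus D}\|f_\mu\|\,\|g_\nu\|=R_D-R_{D'},
\]
which is the monotonicity. When $D'$ contains all the indices, $R_{D'}=0$ and $M_{D'}=P(S\ge s,T\ge t)$. This gives (\ref{main}).
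\end{proof}

\subsection{Optimality of the Width}

\begin{theorem}
There is an absolute constant $C$ such that, for all $1\le s,k\le m$, $1\le t,l\le n$ and $2\le w\le m+n$,
\[
\tfrac14\,\mathcal K_{k,l,w}\le G_{k,l,w}\le2R_{D(k,l,w)}\le C\,\mathcal K_{k,l,w}.
\]
\end{theorem}

\begin{proof}
The middle inequality follows from (\ref{main}). Let $I'$ and $\xi_j'$ be the analogues of $I$ and $\xi_i$ for $(n,t)$, and put
\[
\rho_r^*=P(I+I'\le r),\qquad e=m-1-k,\qquad e^*=m+n-1-w .
\]
From the definitions,
\begin{equation}\label{kr}
\kappa_Z(k)^2=\rho_{\fl{e/2}}\,\rho_{\ce{e/2}},\qquad
\kappa_{Z+Z'}(w-1)^2=\rho^*_{\fl{e^*/2}}\,\rho^*_{\ce{e^*/2}} .
\end{equation}

\emph{The upper bound.} Write $d=m-\mu$ and $d'=n-\nu$. The condition $\mu>k$ means $d\le e$. Each integer occurs at most twice as $\fl{d/2}$, and at most twice as $\ce{d/2}$. So Theorem 3, Cauchy--Schwarz and (\ref{kr}) give
\begin{equation}\label{tail}
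\sum_{\mu>k}\|f_\mu\|\le2C_1\kappa_Z(k),\qquad \sum_{\mu=1}^m\|f_\mu\|\le2C_1,
\end{equation}
and likewise for the $g_\nu$. The terms of $R_D$ with $\mu>k$ or $\nu>l$ therefore contribute at most $4C_1^2\{\kappa_Z(k)+\kappa_{Z'}(l)\}$.

The remaining terms have $\mu+\nu>w$, that is, $d+d'\le e^*$. Take $(i,j)=(\fl{d/2},\ce{d'/2})$ if $d$ and $d'$ are both odd, and $(i,j)=(\fl{d/2},\fl{d'/2})$ otherwise. Put $(i',j')=(d-i,d'-j)$. Then
\[
\|f_\mu\|\,\|g_\nu\|\le(\xi_i\xi'_j)(\xi_{i'}\xi'_{j'}),\qquad
i+j\le\fl{e^*/2},\qquad i'+j'\le\ce{e^*/2}.
\]
Within each of the four parity classes of $(d,d')$, the maps to $(i,j)$ and to $(i',j')$ are injective. Also, applying Theorem 3 in each variable in turn,
\[
\sum_{i+j\le r}(\xi_i\xi_j')^2\le C_1\sum_{i+j\le r}\xi_i^2\,P(I'=j)\le C_1^2\rho_r^* .
\]
By Cauchy--Schwarz and (\ref{kr}), the remaining terms contribute at most $4C_1^2\kappa_{Z+Z'}(w-1)$. Thus $C=8C_1^2$ will do.

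\emph{The lower bound.} Let $\Lambda(p)=\sum\psi p$ be a non-zero linear functional with $\Lambda(1)=0$. The positive and negative parts of $\psi$, normalized, are two distributions under which the expectations of any function $p$ differ by
\begin{equation}\label{two}
2|\Lambda(p)|\Big/\sum|\psi| .
\end{equation}
Following Bogdanov et al.\ (2019), we build $\psi$ from an alternating sign and two reproducing kernels.

Suppose $k<m$, as otherwise $\kappa_Z(k)=0$. Let $r=\fl{e/2}$, $r'=\ce{e/2}$, and
\[
h_r(x)=\sum_{i\le r}\varphi_i^{m-1}(s-1)\varphi_i^{m-1}(x),\qquad
\Lambda(p)=\sum_{x=0}^{m-1}(-1)^xh_r(x)h_{r'}(x)\,\Delta p(x).
\]
If $p$ has degree at most $k$, then $h_rh_{r'}\Delta p$ is $\binom{m-1}x$ times a polynomial of degree at most $m-2$, so $\Lambda(p)=0$. By Identity 1, $\sum_xh_r(x)^2=h_r(s-1)=\rho_r>0$. Hence
\[
\sum|\psi|\le2\sqrt{\rho_r\rho_{r'}},\qquad |\Lambda(f)|=\rho_r\rho_{r'} .
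\]
Give $S$ the two resulting distributions and take $T\equiv n$. By (\ref{kr}) and (\ref{two}), $G_{k,l,w}\ge\kappa_Z(k)$. In the same way, $G_{k,l,w}\ge\kappa_{Z'}(l)$.

Suppose next that $w<m+n$, as otherwise $\kappa_{Z+Z'}(w-1)=0$. Let $r=\fl{e^*/2}$, $r'=\ce{e^*/2}$, and
\begin{align*}
h_r(x,y)&=\sum_{i+j\le r}\varphi_i^{m-1}(s-1)\varphi_j^{n-1}(t-1)\,\varphi_i^{m-1}(x)\varphi_j^{n-1}(y),\\
\Lambda(p)&=\sum_{x=0}^{m-1}\sum_{y=0}^{n-1}(-1)^{x+y}h_r(x,y)h_{r'}(x,y)\,\Delta_x\Delta_yp(x,y).
\end{align*}
This $\Lambda$ annihilates all functions of $x$ alone or of $y$ alone. If $p$ has total degree at most $w$, then $h_rh_{r'}\Delta_x\Delta_yp$ is $\binom{m-1}x\binom{n-1}y$ times a polynomial of total degree at most $m+n-3$. Each of its monomials has degree less than $m-1$ in $x$ or less than $n-1$ in $y$, so again $\Lambda(p)=0$.

As before, $\sum|\psi|\le4(\rho^*_r\rho^*_{r'})^{1/2}$, while $|\Lambda|$ takes the value $\rho_r^*\rho^*_{r'}$ at the indicator of $\{x\ge s,y\ge t\}$. Hence $G_{k,l,w}\ge\frac12\kappa_{Z+Z'}(w-1)$. The three lower bounds together give $\mathcal K_{k,l,w}\le4G_{k,l,w}$.
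\end{proof}

In the setting of events, the lower bound persists even if every intersection probability in the given Bonferroni sums is known separately. To see this, given $(S,T)$, let the events which occur form independent uniformly chosen subsets of sizes $S$ and $T$. Each such probability is then $S_{i,j}/\{\binom mi\binom nj\}$.

\subsection{Special Cases}

We write $X\asymp Y$ when $X/Y$ lies between two positive absolute constants.

\begin{corollary}
For $1\le s,k\le m$, and $f$ the indicator of $\{x\ge s\}$ on $\{0,\dots,m\}$,
\[
\tfrac12\,\kappa_Z(k)\le\min_{\deg p\le k}\|f-p\|\le2C_1\,\kappa_Z(k).
\]
\end{corollary}

\begin{proof}
For the upper bound take $p=\sum_{\mu\le k}f_\mu$ and use (\ref{tail}). For the lower bound apply the first functional $\Lambda$ above to $f-p$.
\end{proof}

\begin{corollary}
Let $s=t=1$ and $m,n\ge2$. If $\sqrt m\le k\le m^{3/4}$ and $\sqrt n\le l\le n^{3/4}$, then for the rectangle
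\[
G_{k,l,m+n}\asymp R_D\asymp\frac{\sqrt m}{k}\,e^{-k^2/(2m)}+\frac{\sqrt n}{l}\,e^{-l^2/(2n)} .
\]
If $\sqrt{m+n}\le w\le(m+n)^{3/4}$, then for the triangle
\[
G_{m,n,w}\asymp R_D\asymp\frac{\sqrt{m+n}}{w}\,e^{-w^2/(2(m+n))} .
\]
\end{corollary}

\begin{proof}
Since $K_i^N(0)=\binom Ni$, the variables $Z$, $Z'$ and $Z+Z'$ are sums of $m-1$, $n-1$ and $m+n-2$ independent random signs. Insert into (\ref{K}) the standard estimate of the binomial tail from Stirling's formula.
\end{proof}

\begin{corollary}
Let the parameters vary so that $\min(s,m-s)\to\infty$ and $\min(t,n-t)\to\infty$. Put $A=2\sqrt{s(m-s)}$ and $B=2\sqrt{t(n-t)}$. Then $G_{k,l,w}\to0$ if and only if
\[
\liminf\ \min\Big(\frac kA,\ \frac lB,\ \frac w{A+B}\Big)\ge1,
\]
and in that case the width of (\ref{main}) also tends to zero.
\end{corollary}

\begin{proof}
For fixed $j$ we have $\tilde a_{s+j}/A\to1/2$. By (\ref{mom}), $E(Z/A)^{2p}\to4^{-p}\binom{2p}p$, and the odd moments vanish. So $Z/A$ and $Z'/B$ converge in law to independent arcsine variables $X$ and $X'$ on $[-1,1]$. Along any subsequence on which $A/(A+B)\to\vartheta$, the ratio $(Z+Z')/(A+B)$ converges in law to $\vartheta X+(1-\vartheta)X'$.

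All these limit laws are continuous, with support $[-1,1]$. Hence each term of (\ref{K}) tends to zero exactly when the corresponding ratio has lower limit at least 1. Now apply Theorem 5.
\end{proof}

\subsection{Comparison}

If $(S,T)\equiv(s,n)$, the probability is 1, while the lower bound in (\ref{DS}) is at most $k/(m-s+1)$. If $s\ge2$ and $(S,T)\equiv(s-1,n)$, the probability is 0, while the upper bound is at least $1-1/s$ for every $k$ and $l$. The reason is that $\binom mk-\binom{m-x}k$ is concave in $x$ and vanishes at 0.

The Chung-type bound of Ding and Seneta equals $\binom mk/\binom{m-s}{k-s}\ge m/k$ when $(S,T)\equiv(m,t)$. With mass $k/m$ at that point and the rest at the origin, the bound is at least 1 and the probability is $k/m$.

Thus, for fixed $(s,t)$ and $m\to\infty$, none of these three bounds has worst-case error tending to zero unless $k/m\to1$. By contrast, Theorem 5 and Chebyshev's inequality show that the width of (\ref{main}) for the rectangle tends to zero as soon as $k/\sqrt m\to\infty$ and $l/\sqrt n\to\infty$.

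For a numerical illustration take $s=t=1$. Then $|c_\mu|=\Phi_{m-\mu}(0)$, so $\sum_{\mu\ge1}|c_\mu|\le1$, and Hoeffding's inequality gives $\sum_{\mu>k}|c_\mu|\le2e^{-k^2/(2m)}$. For the rectangle with $m=n=1000$ and $k=l=250$, Theorem 2 yields
\[
2R_D\le4\cdot160\cdot320\,e^{-31.25}<10^{-8}
\]
for every distribution. With the same moments, the Fr\'echet bound at $S\equiv T\equiv1$ is $1/16$, against a true value of 1.

The order (\ref{dW}) does not identify the constant $1/2$ in the exponents of Corollary 2, the factors in front of the exponentials, or the sharp transition at $2\sqrt{s(m-s)}$ in Corollary 3.

Ding and Seneta (2015, \S3.5) note the difficulty of comparing their rectangles with the total-order constraint of M\'adi-Nagy and Pr\'ekopa. Theorem 5 puts the two on one scale. For example, when $m=n$ and $s=t=1$, and within the ranges of Corollary 2, the square of side $k$ gives the same order of accuracy as the triangle with $w=\ce{\sqrt2\,k}$.

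Our optimality statement concerns the worst case. For a particular distribution, or for small $m$ and $n$, the earlier bounds may be better than (\ref{main}), and the intervals should then be intersected.

\section{Krawtchouk Identities}

We use the notation (\ref{kraw}), with $\varphi_i^N=0$ unless $0\le i\le N$. The polynomial $K_i^N$ has degree $i$. In this section $a_j=\sqrt{j(N+1-j)}$. Identities 1 to 3 are standard facts in normalized form; see MacWilliams and Sloane (1977), Chapter 5.

\medskip
\noindent{\bf Identity 1.} The matrix $\big(\varphi_i^N(x)\big)_{0\le i,x\le N}$ is symmetric and orthogonal.

\medskip
\noindent{\bf Identity 2.} $\varphi_{N-i}^N(x)=(-1)^x\varphi_i^N(x)$ and $\varphi_i^N(N-x)=(-1)^i\varphi_i^N(x)$.

\medskip
\noindent{\bf Identity 3.} For $0\le j,x\le N$,
\[
a_{j+1}\varphi_{j+1}^N(x)+a_j\varphi_{j-1}^N(x)=(N-2x)\varphi_j^N(x).
\]

\noindent{\bf Identity 4.} For $0\le i\le N$ and $0\le x\le N-1$,
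\begin{align*}
\sqrt{2(N-x)}\,\varphi_i^N(x)&=\sqrt{N-i}\,\varphi_i^{N-1}(x)+\sqrt i\,\varphi_{i-1}^{N-1}(x),\\
\sqrt{2(x+1)}\,\varphi_i^N(x+1)&=\sqrt{N-i}\,\varphi_i^{N-1}(x)-\sqrt i\,\varphi_{i-1}^{N-1}(x).
\end{align*}

\begin{proof}
Multiplying the generating function for $N-1$ by $1+z$ and by $1-z$ gives
\[
K_i^N(x)=K_i^{N-1}(x)+K_{i-1}^{N-1}(x),\qquad K_i^N(x+1)=K_i^{N-1}(x)-K_{i-1}^{N-1}(x).
\]
Now insert the normalizing factors.
\end{proof}

\noindent{\bf Identity 5.} For $0\le i,i'\le N$ and $1\le p\le N$, omitting the superscript $N$,
\begin{multline*}
2(N-i-i')\sum_{x<p}(-1)^x\varphi_i(x)\varphi_{i'}(x)\\
=(-1)^{p-1}a_p\big\{\varphi_i(p)\varphi_{i'}(p-1)+\varphi_i(p-1)\varphi_{i'}(p)\big\}.
\end{multline*}

\begin{proof}
By Identity 1, the recurrence of Identity 3 holds in the variable $x$ for $U=\varphi_i$ and $V=\varphi_{N-i'}$, with eigenvalues $N-2i$ and $2i'-N$. Put $H(0)=0$ and $H(x)=a_x\{U(x)V(x-1)-U(x-1)V(x)\}$. Cross-multiplying the two recurrences gives
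\[
H(x+1)-H(x)=2(N-i-i')U(x)V(x).
\]
Sum over $x<p$ and use Identity 2.
\end{proof}

\section{Conclusion}

The moments used in the bivariate Fr\'echet-type and Gumbel-type inequalities support linear bounds which are monotone at every pair of thresholds and have optimal worst-case width up to an absolute constant. The same holds under a restriction on the total order of the moments, and the order of the width is the explicit quantity (\ref{K}). We have made no attempt to reduce the constants in Theorems 2 and 5, and their best values remain to be found.

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Bogdanov, A., Mande, N.S., Thaler, J. and Williamson, C. (2019). Approximate degree, secret sharing, and concentration phenomena. arXiv:1906.00326.
\item Buhrman, H., Cleve, R., de Wolf, R. and Zalka, Ch. (1999). Bounds for small-error and zero-error quantum algorithms. \emph{Proc.\ 40th IEEE FOCS}, 358--368.
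\item Chen, T. (1998). Optimal lower bounds for bivariate probabilities. \emph{Adv.\ Appl.\ Probab.} 30.
\item Chen, T. and Seneta, E. (1995). A note on bivariate Dawson--Sankoff-type bounds. \emph{Statist.\ Probab.\ Lett.} 24, 99--104.
\item de Wolf, R. (2008). A note on quantum algorithms and the minimal degree of $\varepsilon$-error polynomials for symmetric functions. arXiv:0802.1816.
\item Ding, Q. and Seneta, E. (2015). Bivariate binomial moments and Bonferroni-type inequalities. arXiv:1511.06640.
\item Galambos, J. and Xu, Y. (1993). Some optimal bivariate Bonferroni-type bounds. \emph{Proc.\ Amer.\ Math.\ Soc.} 117, 523--528.
\item Kahn, J., Linial, N. and Samorodnitsky, A. (1996). Inclusion-exclusion: exact and approximate. \emph{Combinatorica} 16, 465--477.
\item Leonhardt, U., Munroe, M., Kiss, T., Richter, Th. and Raymer, M.G. (1996). Sampling of photon statistics and density matrix using homodyne detection. \emph{Optics Commun.} 127, 144--160.
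\item Linial, N. and Nisan, N. (1990). Approximate inclusion-exclusion. \emph{Combinatorica} 10, 349--365.
\item MacWilliams, F.J. and Sloane, N.J.A. (1977). \emph{The Theory of Error-Correcting Codes}. North-Holland.
\item M\'adi-Nagy, G. and Pr\'ekopa, A. (2004). On multivariate discrete moment problems and their applications to bounding expectations and probabilities. \emph{Math.\ Oper.\ Res.} 29, 229--258.
\item Paturi, R. (1992). On the degree of polynomials that approximate symmetric Boolean functions. \emph{Proc.\ 24th ACM STOC}, 468--474.
\item P\"oschel, J. and Trubowitz, E. (1987). \emph{Inverse Spectral Theory}. Academic Press.
\item Sherstov, A.A. (2008). Approximate inclusion-exclusion for arbitrary symmetric functions. \emph{Proc.\ 23rd IEEE Conference on Computational Complexity}.
\item Williamson, C. (2021). Sharp indistinguishability bounds from non-uniform approximations. arXiv:2103.07842.
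\end{list}

\end{document}
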